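# Capital precommitment and Bertrand competition under Value at Risk constraints when insurers can limit their discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

Varga and Ágoston (2024) found that Bertrand competition under the Solvency II Value at Risk (VaR) constraint can leave the premium undetermined, and that pure equilibria can disappear once capital is chosen. We study the game in which insurers choose capital and then premiums, and may limit the number of policies sold at a discount. Insurance is compulsory, and a capital shortfall carries a continuous, strictly concave penalty. VaR satisfies a shape assumption that covers heterogeneous independent claims under the normal approximation and several dependent models.

We consider subgame perfect equilibria that are pure on the path and after each unilateral change of capital. If $k$ insurers enter and capital costs $r$, then in every such equilibrium they hold equal capital, and each policy is loaded by the fraction $(1+kr)/(k(1+r))$ of its marginal unexpected loss. For $r\le10\%$ and a steep penalty, we prove existence and determine exactly which $k$ occur. With independent claims, at most $1/r$ insurers enter, whatever the market size and the confidence level. Mergers never raise premiums while capital is fixed, but fewer insurers mean higher premiums once capital adjusts.

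## 1 Introduction

Solvency II requires an insurer's capital and premium income to cover its claims with probability 99.5%. Varga and Ágoston (2024) asked what premiums and capital levels price competition produces under this rule. In their game each insurer quotes one premium and serves everyone who accepts it. With fixed capital they obtain an interval of equilibrium premiums, which moves down when capital is concentrated in fewer firms. With endogenous capital they find a monopoly or no pure equilibrium, and they compute mixed equilibria in which the market may fail to open. The long-run premium and the number of insurers remain open.

The interval arises because an insurer that undercuts its rivals receives the whole market, which its capital may not support. We let an insurer offer a lower premium on a limited number of policies. In the pure equilibria constructed below nobody uses this option: on the path each insurer quotes one premium per risk class to all applicants, and the market is split equally. The availability of the option nevertheless determines the premium.

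Our main result is Theorem 4. Let $R(w)$ be the VaR of portfolio $w$ minus its expected claims, $N$ the market portfolio, and $\mu_j$ the expected claim in class $j$. In the model of Section 2, every pure equilibrium with $k$ insurers has premiums

$$
P_j=\mu_j+\left(\frac{r}{1+r}+\frac{1}{k(1+r)}\right)\partial_jR(N/k).
$$

Here "pure" means that nobody randomizes on the path or after a single owner changes capital. Such an equilibrium exists for any number $I\ge2$ of potential insurers if $r\le10\%$ and the penalty is steep. There are three consequences for pure equilibria.

- With independent claims, at most $1/r$ insurers enter. For homogeneous customers this ceiling also holds with price-sensitive demand.
- With independent claims, free entry and the existence conditions, the total loading is between $1$ and $5/4$ times $\sqrt r\,R(N)/(1+r)$. A single insurer that only covered its costs would charge $rR(N)/(1+r)$.
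- The case for mergers made by Varga and Ágoston holds for fixed capital, but is reversed when capital is chosen.

Polborn (1998) and Wambach (1999) showed that Bertrand insurers can earn positive profits, and Hardelin and Lemoyne de Forges (2012) studied a prior choice of capital. Dutang et al. (2013) put solvency constraints into a premium game. Powers and Shubik (1998) examined the conflict between pooling and competition in a Cournot model. The first term of our loading is the marginal surplus load of Kreps (1990); see also Myers and Read (2001) on marginal capital allocation. We derive that load, with its oligopoly correction, from strategic behavior.

The timing is that of Kreps and Scheinkman (1983). Related games are studied by Acemoglu et al. (2009) and, for bank capital, by Schliephake and Kirstein (2013). Dastidar (1995) showed that an obligation to serve creates an interval of prices, and Cabon-Dhersin and Drouhin (2020) add an investment stage to such a model.

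The idea that limited offers force price-taking behavior goes back at least to Dubey (1982). The closest models to ours are those of Dixon (1985), where investment precedes a competitive market, and Burguet and Sákovics (2017), where it precedes personalized price offers. Both have convex short-run costs. Under a VaR constraint the feasible volumes depend on the premium, they need not form an interval, and capital has increasing returns. Existence and symmetry therefore need different arguments.

Section 2 sets up the game. Section 3 treats fixed capital and Section 4 endogenous capital. Section 5 discusses the scope of the results.

## 2 Model

There are finitely many risk classes. Class $j$ has $N_j>0$ customers, each with expected claim $\mu_j$, and every customer must buy a policy. A portfolio is a real vector $0\le w\le N$. Its *unexpected loss* $R(w)$ is the VaR of its claims minus their mean. We choose the money unit so that $R(N)=1$.

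The *loading* of a policy is its premium minus its expected claim. An insurer's *technical result* $t$ is the sum of its loadings. With capital $C$ the insurer is solvent if

$$
R(w)\le C+t .
$$

**Assumption.** $R(w)=F(\nu(w))$, where:

- $\nu$ is convex, positively homogeneous and nondecreasing on the nonnegative orthant, differentiable at $N$, and $\nu(N)=1$.
- $F$ is continuous and concave on $[0,1]$ and $C^2$ on $(0,1]$, with $F(0)=0$ and $F(1)=1$.
- The elasticity $\gamma(s)=sF'(s)/F(s)$ is nondecreasing and at least $1/2$.

We call $\nu(w)$ the *share* of portfolio $w$. The last condition says that the gains from pooling weaken with size and never exceed those for independent claims. Here are four examples, with $\phi=\Phi^{-1}(0.995)$.

1. **Independent claims.** With variances $\sigma_j^2$ and the normal approximation, $R(w)=\phi(\sum_jw_j\sigma_j^2)^{1/2}$, so $F(s)=\sqrt s$. One class with $\sigma_1^2=q(1-q)K^2$ is the risk model of Varga and Ágoston. Below, "independent claims" always means this example.
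2. **A common shock.** Claims have a fixed size and Poisson frequencies $q_j$, all multiplied by one random factor with mean 1 and variance $\tau^2$. The normal approximation gives $F(s)=((s+bs^2)/(1+b))^{1/2}$, where $b=\tau^2\sum_jN_jq_j$.
3. **Purely systematic risk.** Here $R(w)=\phi(w^\top\Sigma w)^{1/2}$ for a covariance matrix $\Sigma$ with nonnegative entries, and $F(s)=s$.
4. **Heavy tails.** For independent $\alpha$-stable claims with $1<\alpha<2$, common skewness and VaR above the mean, $F(s)=s^{1/\alpha}$ exactly.

We use two consequences of the assumption. First, put $\eta(s)=-sF''(s)/F'(s)$. Since $s\gamma'/\gamma=1-\gamma-\eta$,

$$
0\le\eta\le1-\gamma. \tag{1}
$$

Second, $a(s)=F(s)/s$ is convex, because $-a'=(1-\gamma)a/s$ is a product of nonnegative nonincreasing functions. Its tangent at $1/k$ gives

$$
a(s)\ge m_k+(a_k-m_k)(2-ks),\qquad m_k=F'(1/k),\quad a_k=a(1/k). \tag{2}
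$$

The game has two stages. In the first, $I\ge2$ owners simultaneously choose capitals $C_i\ge0$ at cost $rC_i$, where $r>0$. An owner who chooses zero founds no insurer and receives zero.

In the second stage the capitals are observed, and the founded insurers simultaneously choose tariffs. A tariff specifies, for each class, a nondecreasing function $p_{ij}:[0,N_j]\to[0,\bar\ell+1]$. Its value at $n$ is the loading on the $n$th policy offered. A residual pool offers unlimited cover at a prohibitive loading $\bar\ell$, where $\bar\ell N_j>1$ for all $j$. Class $j$ buys the cheapest $N_j$ offers.

An insurer with portfolio $w$ and technical result $t$ receives

$$
t-\Lambda\big((R(w)-t-C_i)^+\big)-rC_i .
$$

The penalty $\Lambda$ is continuous, increasing and strictly concave, with $\Lambda(0)=0$. We call it *steep* if $\Lambda(1/50)\ge1$, which implies $\Lambda(d)\ge\min\{50d,1\}$. For $A>1$ and small $\delta$, the function $A(1-e^{-d/\delta})$ is steep and approximates the flat penalty of Varga and Ágoston.

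As in Simon and Zame (1990), the choices of indifferent customers are part of the equilibrium. A *price equilibrium* consists of a rule selecting a lottery over cheapest allocations for each tariff profile, and a Nash equilibrium given that rule. It is *pure* if the tariffs and the resulting allocation are nonrandom. Statements about customers hold up to null sets.

A *pure equilibrium* of the whole game is a subgame perfect equilibrium with nonrandom capitals, in which the price equilibrium is pure on the path and after every unilateral change of capital. Other subgames may involve randomization.

## 3 Short term equilibrium with fixed capital

In this section we omit the sunk cost $rC_i$. A lone insurer earns $\bar\ell\sum_jN_j$ in every price equilibrium, whatever its capital. It does so in pure strategies by matching the pool and receiving all customers. Suppose from now on that $k\ge2$ insurers have been founded.

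For $C>0$ and $x\ge0$ define

$$
S(C,x)=\max\{s\in[0,1]:F(u)-xu\le C\text{ for all }u\le s\}.
$$

This is how far an insurer can expand from zero while remaining solvent, if it earns $x$ per unit of share. It is positive and nondecreasing in $x$.

The *clearing loading* is $0$ if $\sum_iS(C_i,0)\ge1$. Otherwise it is a solution of $\sum_iS(C_i,x)=1$, if one exists. At such a solution each $s_i=S(C_i,x)$ is below 1, so $F(s_i)-xs_i=C_i$. Hence

$$
\sum_iS(C_i,x')<1\quad\text{for }0\le x'<x. \tag{3}
$$

In particular there is at most one clearing loading.

**Proposition 1.** *If a pure price equilibrium exists, so does the clearing loading $x$. In every such equilibrium the pool is unused, all insurers are solvent, and class $j$ pays the loading $x\,\partial_j\nu(N)$. If $x>0$, insurer $i$ has share $s_i=S(C_i,x)$ and technical result $xs_i$, and*

$$
C_i=F(s_i)-xs_i,\qquad F'(s_i)>x. \tag{4}
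$$

*Proof.* Let $w_i$ be the equilibrium portfolios. Let $z_j\le\bar\ell$ be the essential supremum of the accepted loadings in class $j$. All offers below $z_j$ are accepted.

*Step 1: insurers behave as price takers.* Fix insurer $i$ and a portfolio $w$. Suppose that in each class the rivals' offers below $z_j$ total at most $N_j-w_j$. Let $i$ offer $w_j$ policies at $(z_j-\varepsilon)^+$ and the rest at $\bar\ell+1$. It then sells exactly $w_j$ where $z_j>0$, and at most $w_j$ elsewhere. Since $R$ is nondecreasing, letting $\varepsilon\to0$ shows that its equilibrium payoff is at least

$$
V_i(w)=z\cdot w-\Lambda\big((R(w)-z\cdot w-C_i)^+\big).
$$

The condition on rivals' offers holds for $w=w_i$. The technical result of $i$ is at most $z\cdot w_i$, and its payoff increases strictly in that result. So the result equals $z\cdot w_i$, and nobody offers policies below $z_j$. The condition therefore holds for every $w$, and $w_i$ maximizes $V_i$ over $0\le w\le N$.

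Put $x=z\cdot N$. If $x>1$, every insurer would receive at least $V_i(N)=x$, although payoffs total at most $x$. Thus $x\le1$. It follows that $z_j<\bar\ell$ and the pool is unused.

Put $s_i=\nu(w_i)\le1$. Subadditivity of $\nu$ gives $\sum_is_i\ge1$. If $x=0$, then $V_i(w_i)\ge V_i(0)=0$ forces solvency. Hence $s_i\le S(C_i,0)$, and the clearing loading is zero. Assume now that $x>0$.

*Step 2: relative loadings.* The portfolio $s_iN$ has the same unexpected loss as $w_i$, so $z\cdot w_i\ge xs_i$. Summing gives $x\ge x\sum_is_i\ge x$. Thus $\sum_is_i=1$ and $z\cdot w_i=xs_i$, and $s_iN$ is also optimal for $i$.

A small multiple of $N$ is solvent and profitable, so every $s_i$ lies in $(0,1)$. Optimality of the interior point $s_iN$ and homogeneity give $z\cdot w\le x\nu(w)$ near $N$, with equality at $N$. Therefore $z=x\nabla\nu(N)$.

*Step 3: the constraint binds.* The share $s_i$ is an interior maximizer of

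$$
U_i(s)=xs-\Lambda\big(d_i(s)^+\big),\qquad d_i(s)=F(s)-xs-C_i .
$$

If $d_i(s_i)<0$, a slightly larger share is better. If $d_i(s_i)>0$, then $U_i$ is convex near its maximum, hence constant there. This makes $d_i(s)=\Lambda^{-1}(xs+\text{const})$ strictly convex, although $d_i$ is concave. Thus $d_i(s_i)=0$.

If $F'(s_i)\le x$, concavity gives $d_i(1)\le0$, and the whole market is better. This proves (4), which implies $s_i=S(C_i,x)$. ∎

With one class and equal capitals, this selects the lower end of the interval of Varga and Ágoston, evaluated at fixed demand.

**Proposition 2.**

*(a) A pure price equilibrium exists if and only if the clearing loading $x$ exists and*

$$
x\big(1-S(C_i,x)\big)\le\Lambda\big((1-x-C_i)^+\big)\quad\text{for all }i. \tag{5}
$$

*(b) If the penalty is steep and the clearing loading satisfies $x\le0.98F'(1)$, then (5) holds.*

*(c) Every capital profile has a price equilibrium, possibly mixed.*

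*Proof.* (a) Condition (5) is automatic for $x=0$. For $x>0$ it says $U_i(1)\le U_i(s_i)$, so it is necessary.

Conversely, suppose that $x>0$ and (5) holds, and put $s_i=S(C_i,x)$. Then $d_i(s_i)=0<d_i(1)$, so $d_i\ge0$ on $[s_i,1]$. Hence $U_i$ is convex on that interval, and by (5) it is maximized there at $s_i$. Smaller shares earn less than $xs_i$. If $x=0$, choose any $s_i\le S(C_i,0)$ with sum 1. In both cases $s_i$ maximizes $U_i$.

Let every insurer quote the constant loadings $z=x\nabla\nu(N)$, and allocate $s_iN$ to insurer $i$. These loadings are below $\bar\ell$, since $x<1$. A deviator sells nothing above $z$. If it receives $w$, its technical result is at most $z\cdot w\le x\nu(w)$. Its payoff is therefore at most $U_i(\nu(w))\le U_i(s_i)$.

(b) For $x>0$, concavity gives

$$
d_i(1)\ge(F'(1)-x)(1-s_i)\ge x(1-s_i)/49 .
$$

Since $x\le1$, steepness gives (5).

(c) See Appendix A. ∎

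**Corollary 3.** *Suppose that two insurers merge their capital, at least two insurers remain, and the price equilibrium is pure before and after the merger. Then no premium rises.*

*Proof.* The function $F(s)-xs$ is concave and vanishes at zero, so it is subadditive. Hence

$$
S(C+C',x)\ge\min\{1,S(C,x)+S(C',x)\}.
$$

After the merger the values of $S$ at the old loading still total at least 1. By (3) the new clearing loading cannot be higher. ∎

## 4 Endogenous capital

Put $\rho=r/(1+r)$ and $\gamma_k=\gamma(1/k)$, and define

$$
\lambda_k=\frac{1+kr}{k(1+r)},\qquad x_k=\lambda_km_k,\qquad c_k=F(1/k)-\frac{x_k}{k}.
$$

For $k\ge2$ we have $c_k=(1-\lambda_k\gamma_k)F(1/k)>0$. The corresponding profit is

$$
\pi_k=\frac{x_k}{k}-rc_k=\frac1k\left(\frac{m_k}{k}-r(a_k-m_k)\right). \tag{6}
$$

Call $k$ *viable* if $\pi_k\ge0$, or equivalently if

$$
kr(1-\gamma_k)\le\gamma_k. \tag{7}
$$

Because $\gamma_k$ is nonincreasing in $k$, the viable integers are those up to some $k^*$, possibly infinite. Since $\gamma_k\ge1/2$, we have $k^*\ge\lfloor1/r\rfloor$.

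Finally, let

$$
\xi_k(y)=\frac{F(y)-c_k}{y}.
$$

This is the loading at which capital $c_k$ exactly supports share $y$. It is the minimum premium curve of Varga and Ágoston in our units.

**Theorem 4.**

*(a) In every pure equilibrium the number $k$ of founded insurers satisfies $2\le k\le k^*$. Each holds capital $c_k$, has share $1/k$, meets the solvency constraint with equality and earns $\pi_k$. Class $j$ pays*

$$
P_j=\mu_j+\lambda_k\,\partial_jR(N/k). \tag{8}
$$

*(b) Suppose that $r\le1/10$ and the penalty is steep. For $2\le k\le\min\{I,k^*\}$, a pure equilibrium with $k$ insurers exists if and only if $k=I$ or*

$$
\xi_k\!\left(\frac{1-s}{k}\right)\le\rho\,a(s)\quad\text{for all }0<s<1. \tag{9}
$$

*(c) Under the assumptions of (b), a pure equilibrium exists with $k=\min\{I,k^*\}$.*

### 4.1 The equilibrium premium

*Proof of Theorem 4(a).* If nobody enters, entry with little capital is profitable. A lone insurer gains by halving its capital. So $k\ge2$.

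Profits are nonnegative because an owner can stay out. Hence the clearing loading $x$ is positive. By (4), the profit of insurer $i$ is

$$
xs_i-rC_i=(1+r)\,s_i\big(x-\rho\,a(s_i)\big). \tag{10}
$$

In particular $x\ge\rho\,a(s_i)$ for all $i$.

By (4) and the implicit function theorem, $S(C_l,\cdot)$ is continuously differentiable near $x$. Its derivative at $x$ is

$$
h_l=\frac{s_l}{F'(s_l)-x}.
$$

Put $H=\sum_lh_l$.

Owner $i$ can bring about any loading $x'$ near $x$. To do so, it takes

$$
s'=1-\sum_{l\ne i}S(C_l,x'),\qquad C'=F(s')-x's' .
$$

For $x'$ close to $x$ we have $C'>0$ and $F'(s')>x'$. So $x'$ is the clearing loading after the deviation to $C'$. The continuation is pure, and Proposition 1 shows that the deviator earns $(1+r)(x's'-\rho F(s'))$. The derivative of this expression must vanish at $x'=x$:

$$
s_i=(H-h_i)\big(x-\rho F'(s_i)\big). \tag{11}
$$

Thus $x>\rho F'(s_i)$. Solving (11) for $H$ gives

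$$
\frac{H}{1-\rho}=g(s_i),\qquad
g(s)=\frac{sF'(s)}{\big(F'(s)-x\big)\big(x-\rho F'(s)\big)} .
$$

The left side is the same for all insurers. Suppose their shares differ. Since $F'$ and $a$ are nonincreasing, the inequalities $\rho F'<x<F'$ and $x\ge\rho a$ hold on the whole interval between the smallest and the largest share. On this interval,

$$
\frac{d\log g}{d\log s}=1+\frac{\eta x}{F'-x}-\frac{\eta\rho F'}{x-\rho F'} .
$$

The last term comes from economies of scale, and nonnegative profits bound it. Since $a=F'/\gamma$, inequality (1) gives

$$
x-\rho F'\ge\rho F'\,\frac{1-\gamma}{\gamma}\ge\frac{\eta\rho F'}{\gamma}.
$$

The subtracted term is therefore at most $\gamma$. If $\eta>0$, then $\gamma<1$ and the derivative is positive. If $\eta=0$, the derivative is 1. So $g$ is strictly increasing, a contradiction.

All shares thus equal $1/k$. Equation (11) becomes $m_k-x=(k-1)(x-\rho m_k)$, whose solution is $x=x_k$. The capital and profit follow from (4), and nonnegative profit gives $k\le k^*$. Finally, $\partial_jR(N/k)=m_k\,\partial_j\nu(N)$, which proves (8). ∎

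### 4.2 Existence

We must show that every unilateral deviation leads to a subgame with a pure price equilibrium, and that none is profitable. The first task rests on the following estimate, proved in Appendix B.

**Lemma 5.** *Let $r\le1/10$, let $k\ge2$ be viable, and put $L=\xi_k(1/(k-1))$. Then*

$$
x_k<L\le0.98F'(1).
$$

*Proof of Theorem 4(b).* Let $k$ owners choose $c_k$ and the others stay out. By part (a), this is the only candidate.

*Continuations.* For $0\le x\le L$, the function $F(s)-xs$ is strictly increasing on $[0,1]$, so $S(C,x)$ is continuous in $x$. On the path the clearing loading is $x_k$.

At loading $L$, any $k-1$ incumbents have values of $S$ that total 1. If the remaining incumbent chooses a different positive capital, a clearing loading therefore exists in $[0,L]$. If it stays out, the clearing loading is $L$, or a lone insurer remains. If an outsider enters, a clearing loading exists in $[0,x_k]$.

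By Lemma 5 and Proposition 2, all these subgames have pure price equilibria, and we select them. In all other subgames we use Proposition 2(c). A deviation with positive capital and zero loading makes a loss, and staying out yields $0\le\pi_k$. It remains to consider deviations with a positive loading.

Concavity of $F$ and the inequality $1/u\ge2-u$ give, for all $0<y\le1$,

$$
\xi_k(y)\le m_k-\frac{m_k-x_k}{ky}\le x_k+(m_k-x_k)(ky-1). \tag{12}
$$

Also, $(1+r)(m_k-x_k)=m_k(k-1)/k$.

*Incumbents.* Suppose a deviating incumbent obtains share $s$ at loading $x'>0$. Each rival has share $y=(1-s)/(k-1)$, and $x'=\xi_k(y)$. By (12),

$$
(1+r)x'\le rm_k+\frac{m_k}{k}(2-ks).
$$

Using (10), (2) and (6), its profit is

$$
s\big((1+r)x'-r\,a(s)\big)\le s(2-ks)\left(\frac{m_k}{k}-r(a_k-m_k)\right)=ks(2-ks)\,\pi_k .
$$

This is at most $\pi_k$, because $ks(2-ks)\le1$ and $\pi_k\ge0$.

*Outsiders.* An entrant with share $s$ and positive loading faces $x'=\xi_k((1-s)/k)$. By (10), condition (9) makes its profit nonpositive.

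Conversely, suppose (9) fails at $s$. Then $x'=\xi_k((1-s)/k)$ is positive, and (12) gives $x'<x_k<F'(1)$. The capital $F(s)-x's$ is positive and leads to loading $x'$ and share $s$, with positive profit. So (9) is necessary when $k<I$. ∎

*Proof of Theorem 4(c).* If $I\le k^*$, apply (b) with $k=I$. Otherwise let $k=k^*$, so that $k\ge10$. By (12),

$$
(1+r)\,\xi_k\!\left(\frac{1-s}{k}\right)\le rm_k+\frac{m_k}{k}\big(1-(k-1)s\big).
$$

Condition (9) therefore follows once we show

$$
r\big(a(s)-m_k\big)\ge\frac{m_k}{k}\big(1-(k-1)s\big). \tag{13}
$$

First let $s\le1/(k-1)$, so that $2-(k+1)s\ge0$. Since $k+1$ is not viable, $r(a_{k+1}-m_{k+1})>m_{k+1}/(k+1)$. Also $m_{k+1}\ge m_k$. Applying (2) at $k+1$ gives

$$
r\big(a(s)-m_k\big)\ge m_k\left(\frac{2}{k+1}-s\right).
$$

This implies (13) whenever $s\le(k-1)/(k+1)$, which holds here.

Now let $s>1/(k-1)$. Viability of $k$ gives $0\le r(a_k-m_k)\le m_k/k$. By (2),

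$$
r\big(a(s)-m_k\big)\ge\min\left\{0,\frac{m_k}{k}(2-ks)\right\}.
$$

Both entries are at least the right side of (13), because $1/(k-1)<s<1$. ∎

### 4.3 The number of insurers

**Corollary 6.** *The loading $x_k$ is strictly decreasing over viable $k\ge2$. Of two pure equilibria, the one with fewer insurers has a strictly higher total premium and no lower premium in any class.*

*Proof.* Treat $k$ as real. By (1),

$$
\frac{d\log x_k}{d\log k}=\eta(1/k)-\frac{1}{1+kr}\le1-\gamma_k-\frac1{1+kr}.
$$

Viability means $(1-\gamma_k)(1+kr)\le1$. This product is nondecreasing in $k$, and strictly increasing where positive. The derivative is therefore negative at every point below a viable integer. ∎

Corollaries 3 and 6 give opposite verdicts on concentration. With given capital, a merger improves pooling. When capital is chosen, the greater market power of fewer insurers outweighs that saving throughout the viable range.

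**Corollary 7.** *Let claims be independent, and put $\sigma^2=\sum_jN_j\sigma_j^2$. In every pure equilibrium $k\le1/r$, and premiums follow the variance principle:*

$$
P_j=\mu_j+\frac{1+kr}{2(1+r)\sqrt k}\,\frac{\phi}{\sigma}\,\sigma_j^2 .
$$

*Suppose also that $r\le1/10$, the penalty is steep and $I>1/r$. Then a pure equilibrium exists, and every pure equilibrium satisfies*

$$
\frac1{4r}<k\le\frac1r,\qquad
\frac{\sqrt r}{1+r}\le\frac{\sum_jN_j(P_j-\mu_j)}{\phi\sigma}<\frac54\,\frac{\sqrt r}{1+r}.
$$

*Proof.* Here $\gamma=1/2$ and $m_k=\sqrt k/2$. The first claims and existence follow from Theorem 4.

If $I>1/r$, some owner stays out, so (9) holds. Take $s=\lambda_k/3$. Since $c_k=(1-\lambda_k/2)/\sqrt k$ and $\sqrt{1-s}\ge1-s/2-s^2/2$,

$$
\xi_k\!\left(\frac{1-s}{k}\right)=\sqrt k\,\frac{\sqrt{1-s}-1+3s/2}{1-s}\ge\sqrt k\,s .
$$

Thus (9) requires $ks^3\le\rho^2$. With $\theta=kr$, this reads

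$$
\frac{(1+\theta)^3}{\theta^2}\le27(1+r)\le29.7 .
$$

The left side decreases on $(0,1]$ and equals $31.25$ at $\theta=1/4$. Hence $1/4<\theta\le1$. The bounds on the total loading follow from

$$
x_k=\frac{\sqrt r}{1+r}\cdot\frac{1+\theta}{2\sqrt\theta}. \qquad∎
$$

For $r=6\%$, free entry leaves between 5 and 16 insurers in any pure equilibrium. Their total loading is between 23% and 28% of the market's unexpected loss $\phi\sigma$. A single insurer covering only its costs would need 5.7%. A stricter confidence level raises loadings in proportion to $\phi$ and leaves these bounds unchanged.

**Remark 8.** Bounds on the number of firms that do not depend on market size are known in other settings (Dasgupta and Stiglitz, 1980; Shaked and Sutton, 1983). Here the bound is set by the cost of capital and the pooling of claims. For stable claims, (7) gives $k^*=\lfloor1/((\alpha-1)r)\rfloor$. For a common shock it gives

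$$
k^*=\left\lfloor\frac{1+\sqrt{1+8rb}}{2r}\right\rfloor,
$$

which grows like the square root of market size. With purely systematic risk $k^*=\infty$, and (8) tends to the cost-of-capital premium $\mu_j+\rho\,\partial_jR(N)$ as $k\to\infty$.

### 4.4 Price-sensitive demand

The ceiling $1/r$ does not depend on compulsory insurance. Take one class with $R(n)=\phi\sigma_1\sqrt n$. Replace the pool by a positive, nonincreasing, continuously differentiable demand $D(z)$ at loading $z\ge0$. This includes the isoelastic demand of Varga and Ágoston.

Tariffs are now bounded, nonnegative and nondecreasing on $[0,D(0)]$. The market settles at some loading $z$ with volume $D(z)$, where all offers below $z$ and none above it are accepted.

**Proposition 9.** *In this market, every pure equilibrium with $k\ge2$ insurers has equal capitals and $k\le1/r$.*

*Proof.* Step 1 of Proposition 1 applies with $D(z)$ in place of $N$. An insurer now withholds policies by pricing them above all rival offers, and undercutting cannot reduce demand. So each volume $n_i$ is optimal on $[0,D(z)]$ at loading $z$.

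If $z>0$, all volumes are interior, and Step 3 gives $C_i=R(n_i)-zn_i$ and $R'(n_i)>z$. Define $S$ using $R$, with no upper limit on volume. Then $\sum_iS(C_i,z)=D(z)$ if $z>0$, and $\sum_iS(C_i,0)\ge D(0)$ if $z=0$. As in (3), this determines $z$ uniquely.

In the proof of Theorem 4(a), the deviator's volume becomes $D(z')-\sum_{l\ne i}S(C_l,z')$. So (11) holds with $R,n_i,z$ in place of $F,s_i,x$, and with $H=\sum_lh_l-D'(z)$. The argument with $g$ is unchanged and gives a common volume $n$, hence equal capitals.

Since $D'\le0$, equation (11) now gives $z\le\lambda_kR'(n)$. Nonnegative profit requires $z\ge\rho R(n)/n=2\rho R'(n)$. Hence $\lambda_k\ge2\rho$, which is $kr\le1$. ∎

## 5 Conclusion

When insurers can limit their discounts, the VaR constraint determines a single pure equilibrium premium for each number of insurers. For $r\le10\%$ and a steep penalty, a pure equilibrium exists. No pure equilibrium involves monopoly, losses or market failure. With independent claims the cost of the constraint appears instead in market structure: the market stays an oligopoly however large it becomes, and the free-entry loading is of order $\sqrt r$ rather than $r$.

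The results have limits. We do not classify equilibria that randomize on the path or after a unilateral deviation. As in Varga and Ágoston, our equilibria use offers that an insurer might not be able to honor solvently if its rivals withdrew. For price-sensitive demand we prove necessary conditions only. The form $R=F\circ\nu$ also excludes general combinations of individual risk with several common factors.

## Appendix A

*Proof of Proposition 2(c).* We use the theorem of Simon and Zame (1990). Suppose finitely many players have compact metric strategy spaces, and the payoff correspondence is bounded and upper hemicontinuous, with nonempty compact convex values. Then some Borel selection from it defines a game with a mixed Nash equilibrium.

By Helly's selection theorem, tariffs form a compact set in the $L^1$ metric. The payment $\int_0^{w_{ij}}p_{ij}$ is jointly continuous in tariff and volume. The cheapest allocations minimize total payments, including those to the pool, over a fixed compact set. By the maximum theorem they form an upper hemicontinuous correspondence with nonempty compact values.

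Payoffs are continuous in tariffs and allocations. The convex hulls of the resulting sets of payoff vectors therefore satisfy the hypotheses. Each selected vector is the expected payoff of a lottery over cheapest allocations. ∎

## Appendix B

*Proof of Lemma 5.* Let $\bar m$ be the average of $F'$ over $[1/k,1/(k-1)]$. The definition of $c_k$ gives

$$
L=\frac{\bar m}{k}+\frac{k-1}{k}\,x_k. \tag{14}
$$

Since $\bar m\ge F'(1)$, the bound $L\le0.98F'(1)$ implies $x_k<L$. It remains to prove that bound.

From $\gamma\ge1/2$ and $F(1)=1$ we get $F(s)\le\sqrt s$. Also $\gamma(s)\le\gamma(1)=F'(1)$. Hence

$$
F'(s)\le F'(1)/\sqrt s. \tag{15}
$$

*Case $2\le k\le5$.* Since $r\le1/10$, we have $\lambda_k\le(k+10)/(11k)$. By (14) and (15),

$$
\frac{L}{F'(1)}\le2(k-1)\left(\frac1{\sqrt{k-1}}-\frac1{\sqrt k}\right)+\frac{(k-1)(k+10)}{11k^{3/2}}.
$$

For $k=2,3,4,5$ the right side is below $0.972$, $0.974$, $0.942$ and $0.911$, respectively.

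For larger $k$ we use $\bar m\le m_k$ and $1-\lambda_k\le1/(1+r)$ in (14), which gives

$$
L\le m_k\,\frac{2+kr}{k(1+r)}. \tag{16}
$$

*Case $6\le k\le1/r$.* By (15) and (16),

$$
\frac{L}{F'(1)}\le\frac{2+kr}{(1+r)\sqrt k}.
$$

The right side is convex in $\sqrt k$, so it is largest at $k=6$ or $k=1/r$. For $r\le1/10$ these values are below $0.966$ and $0.863$.

*Case $\theta=kr>1$.* Viability and monotonicity of $\gamma$ give $\gamma\ge\theta/(1+\theta)$ on $[1/k,1]$. Therefore $F(1/k)\le k^{-\theta/(1+\theta)}$, and

$$
\frac{m_k}{F'(1)}\le\left(\frac\theta r\right)^{1/(1+\theta)}\le\frac1{\sqrt r}\cdot\frac{2\theta}{1+\theta}.
$$

The last step uses Bernoulli's inequality. By (16),

$$
\frac{L}{F'(1)}\le\frac{\sqrt r}{1+r}\cdot\frac{2(2+\theta)}{1+\theta}\le\frac{3\sqrt r}{1+r}<0.863. \qquad∎
$$
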